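\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Sum}{\textnormal{\textsc{Sum}}}
\newcommand{\Avg}{\textnormal{\textsc{Avg}}}
\newcommand{\Count}{\textnormal{\textsc{Count}}}
\newcommand{\Min}{\textnormal{\textsc{Min}}}
\newcommand{\Max}{\textnormal{\textsc{Max}}}
\newcommand{\PT}{\ensuremath{\mathbf{P}}}
\newcommand{\NP}{\ensuremath{\mathbf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathbf{coNP}}}
\newcommand{\Sig}{\ensuremath{\Sigma_2^p}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\var}{\mathit{var}}
\newcommand{\reg}{\mathit{reg}}
\newcommand{\naf}{\mathit{not}\;}

\title{A Complexity Trichotomy for Aggregates over Tables\\
with Self-Join-Free Conditions in Answer Set Programming}
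\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the fixpoint semantics of Son and Pontelli, answer set existence for ground programs is in \NP\ for all standard aggregates except $\Sum{\ne}$ and $\Avg{\ne}$, provided that each aggregated value is selected by one atom. This paper determines what happens when values are selected by a conjunction with local variables. We allow any fixed conjunction in which no predicate is repeated, with the candidate tuples and their weights listed in an input table. For each of the thirty standard pairs of a function and a comparison, checking an aggregate solution is in \PT, is \coNP-complete, or has complexity $s^{\Theta(\log s)}$ on inputs of size $s$. The last lower bound assumes the Exponential Time Hypothesis. A syntactic test tells which case applies. Answer set existence is, respectively, \NP-complete, \Sig-complete, or strictly in between. Strictness assumes that unsatisfiable 3-CNF formulas with $t$ clauses cannot be recognized in nondeterministic time $2^{O(\sqrt t)}$. We also give a quasi-polynomial algorithm for ground $\Sum{=}$ atoms whose conditions are arbitrary unate DNF formulas. It extends quasi-polynomial testing of monotone duality to all linear identities among such formulas.
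\end{abstract}

\section{Introduction}

A recurring question about recursive aggregates is which of them can be added to normal logic programs without raising their complexity (e.g., \cite{SP07,PDB07,FPL11,AF13,AFG23}). In the semantics of Son and Pontelli \cite{SP07}, a rule may fire only when its aggregates hold however the atoms not yet derived turn out. The cost of the semantics is governed by this test, called \emph{solution checking}. Son and Pontelli proved that the test is polynomial for \Sum, \Avg, \Count, \Min\ and \Max\ under all six comparisons, with the exception of $\Sum{\ne}$ and $\Avg{\ne}$.

Their aggregates select each value by a single atom, and they remark that the syntax extends to tuples and to conjunctions. Current input languages provide both \cite{Core2}. With conjunctions, however, different values depend on the same atoms, and the algorithms of \cite{SP07} no longer apply. The next example shows the effect.

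\begin{example}\label{ex:intro}
Let $c_1,c_2,c_3,c_4$ have weights $1,1,-1,-1$, and let the relation $\mathit{route}$ consist of $(c_1,1,1)$, $(c_2,1,0)$, $(c_2,0,1)$, $(c_3,1,0)$ and $(c_4,0,1)$. In the program
\[
\begin{array}{l}
p(0)\leftarrow \qquad q(0)\leftarrow \qquad p(1)\leftarrow \mathit{ok} \qquad q(1)\leftarrow \mathit{ok}\\[2pt]
\mathit{ok}\leftarrow \Sum\{X\mid \exists Y_1,Y_2.\ \mathit{route}(X,Y_1,Y_2),\,p(Y_1),\,q(Y_2)\}=0
\end{array}
\]
the aggregate adds the weights of those $c_i$ that satisfy the condition. After $p(0)$ and $q(0)$ have been derived, the four conditions are $p(1)\wedge q(1)$, $p(1)\vee q(1)$, $p(1)$ and $q(1)$. None of them is decided, yet the sum is $0$ in every case. The last rule therefore fires, and $\{p(0),q(0),\mathit{ok},p(1),q(1)\}$ is an answer set. To see this, we had to recognize a linear identity among Boolean formulas. \qed
\end{example}

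We classify the aggregates whose condition is a fixed conjunction without repeated predicates, and whose candidate tuples and weights are listed in a table. For each such condition, each standard function and each comparison, Theorem~\ref{th:main} puts solution checking in one of three cases. It is polynomial, or it is \coNP-complete, or it is solvable in time $s^{O(\log s)}$ but, under the Exponential Time Hypothesis (ETH), not in time $s^{o(\log s)}$.

The third case contains the aggregate of Example~\ref{ex:intro}. Under the complexity assumption stated in Theorem~\ref{th:aep}, answer set existence for programs with this aggregate is neither in \NP\ nor \Sig-hard. To our knowledge, no earlier classification of aggregates contains such a level.

The main work concerns equalities. We show that a false linear identity among monotone DNF formulas of bounded width has a counterexample of logarithmic size. We then identify a pattern in the condition, called a triad, without which a counterexample can be found in polynomial time. Finally, in relating our results to earlier work, we extend the quasi-polynomial bound to ground $\Sum{=}$ atoms with arbitrary unate DNF conditions (Theorem~\ref{th:unate}).

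\section{Preliminary Definitions}

\subsection{Language Syntax}

Predicates are either \emph{extensional}, with a fixed list of facts, or \emph{recursive}, in which case the program may define them. An atom is called recursive if its predicate is.

\begin{definition}[Aggregate Schema]
An \emph{aggregate schema} is an expression
\[ \mathit{aggr}\{\bar X\mid \exists\bar Y.\ \varphi\}\ \ \mathtt{op}, \]
where $\mathit{aggr}\in\{\Sum,\Avg,\Count,\Min,\Max\}$ and $\mathtt{op}\in\{=,\ne,<,\le,>,\ge\}$. The \emph{condition} $\varphi$ is a conjunction of $|\varphi|\ge1$ literals. Their arguments are constants, \emph{grouped} variables from $\bar X$, or \emph{local} variables from $\bar Y$. The schema is \emph{self-join-free} if no predicate occurs twice in $\varphi$.
\end{definition}

\begin{definition}[Aggregate Atom]
An \emph{aggregate atom} $\ell$ of a schema is given by a finite domain containing the constants of $\varphi$, the facts of the extensional predicates, an integer bound $v$, and a \emph{table}. The table is a set of tuples of values for $\bar X$, with an integer weight $w(a)$ for each tuple $a$.

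The ground atoms of the recursive predicates of $\varphi$ over the domain form the set $\HH(\ell)$. An interpretation $M$ \emph{selects} $a$ if $\exists\bar Y.\,\varphi$ holds for $\bar X=a$ in $M$ together with the extensional facts. It \emph{satisfies} $\ell$ if $\mathit{aggr}$, applied to the multiset of weights of the selected tuples of the table, is in relation $\mathtt{op}$ to $v$. Atoms with \Avg, \Min\ or \Max\ are false on the empty multiset.
\end{definition}

In the notation of \cite{Core2}, the aggregate element is $W,\bar X:\mathit{table}(\bar X,W),\varphi$. Numbers are written in binary, and $s$ denotes the size of the input. The schema is always fixed, so $\HH(\ell)$ has polynomial size and satisfaction can be tested in polynomial time. Logarithms are to base $2$.

A \emph{program} over a schema is a finite set of ground rules. The head of a rule is an ordinary atom. Its body consists of ordinary atoms, their default negations, and aggregate atoms of the schema.

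\subsection{Aggregate Solutions and Answer Sets}

The next two definitions are those of \cite{SP07}, in the general form of \cite{SPT07}.

\begin{definition}[Aggregate Solution]
A pair $\langle S^+,S^-\rangle$ of disjoint subsets of $\HH(\ell)$ is a \emph{solution} of $\ell$ if $\ell$ is satisfied by all interpretations that contain $S^+$ and are disjoint from $S^-$.
\end{definition}

\begin{definition}[Answer Set]
For a program $P$ and interpretations $I,M$, let $K^P_M(I)$ consist of the heads of the rules such that the ordinary positive body atoms are in $I$, the negated atoms are not in $M$, and $\langle I\cap M\cap\HH(\ell),\HH(\ell)\setminus M\rangle$ is a solution of each aggregate atom $\ell$ in the body. We call $M$ an \emph{answer set} if it is the least fixpoint of the monotone operator $K^P_M$.
\end{definition}

The \emph{solution checking problem} (SCP) asks whether a given pair is a solution of a given atom. It is in \coNP. The \emph{answer set existence problem} (AEP) asks whether a given program has an answer set. It is \NP-hard even without aggregates \cite{MT91}. It can be solved by guessing $M$ and making polynomially many solution checks. In the other direction we have a form of the usual saturation argument (cf.\ \cite{AF13}).

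\begin{lemma}\label{l:prog}
Let $\ell$ be an aggregate atom, and let each assignment $x$ to Boolean variables $x_1,\dots,x_n$ determine a pair $\langle S_x^+,S_x^-\rangle$ of disjoint subsets of $\HH(\ell)$. Suppose that the status of each atom of $\HH(\ell)$ (in $S_x^+$, in $S_x^-$, or in neither) is a given function of at most two of the variables. Then one can build in polynomial time a program, with $\ell$ as its only aggregate atom, that has an answer set iff one of the pairs is a solution of $\ell$.
\end{lemma}

\begin{proof}
Take the rules $x_i\leftarrow\naf x_i'$ and $x_i'\leftarrow\naf x_i$, the rule $\mathit{ok}\leftarrow\ell$, and the rule $\mathit{no}\leftarrow\naf\mathit{no},\naf\mathit{ok}$. For each $f\in\HH(\ell)$, write each assignment to its variables as a conjunction $\sigma$ of atoms $x_i$ and $x_i'$. Add $f\leftarrow\sigma$ if $\sigma$ puts $f$ in $S_x^+$, and $f\leftarrow\sigma,\mathit{ok}$ if it puts $f$ in neither set.

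An answer set $M$ must encode an assignment $x$, contain $\mathit{ok}$ but not $\mathit{no}$, and satisfy $\HH(\ell)\setminus M=S_x^-$. For this $M$, the atoms of $\HH(\ell)$ derivable without $\mathit{ok}$ are those of $S^+_x$. Hence $\mathit{ok}$, and with it the rest of $M$, is derived iff $\langle S_x^+,S_x^-\rangle$ is a solution.
\end{proof}

\section{A Classification based on the Shape of the Condition}\label{sec:main}

Throughout this section the schema is self-join-free. We may assume that $\varphi$ has no negation: a negated predicate can be replaced by its complement over the domain, which exchanges the roles of $S^+$ and $S^-$ for its atoms. This replacement is polynomial in both directions and preserves the hypothesis of Lemma~\ref{l:prog}.

A \emph{database} is a set of ground atoms. A \emph{match} of a conjunction in a database $E$ is an assignment to the variables of the schema that sends every atom of the conjunction into $E$. The match \emph{uses} the images of these atoms.

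Given an instance of the SCP, let $D$ consist of $S^+$ and the extensional facts. Let $U$ be the set of \emph{undecided} atoms, i.e., the instances of recursive atoms of $\varphi$ outside $S^+\cup S^-$. The \emph{lineage} of a tuple $a$ over $D$ is the function $\lambda_a$ on subsets of $U$ such that $\lambda_a(J)=1$ if $D\cup J$ selects $a$, and $\lambda_a(J)=0$ otherwise. It is given by a monotone DNF formula whose conjunctions have at most $|\varphi|$ atoms.

For upper bounds, \Avg\ reduces to \Sum. If $D$ selects no tuple of the table, the pair is not a solution. Otherwise we subtract $v$ from every weight and compare the sum with $0$. For $\Sum{=}$, the pair is a solution iff
\begin{equation}\label{eq:F}
F(J)=\sum_a w(a)\lambda_a(J)-v
\end{equation}
is zero for all $J\subseteq U$.

\subsection{Crossed Conditions and Triads}

Two variables are \emph{adjacent} if they occur in a common atom of $\varphi$, and paths refer to this relation. The \emph{blocks} of $\varphi$ are the connected components of the graph on its atoms in which two atoms are joined when they share a local variable. We write $\var(R)$ for the set of variables of an atom $R$.

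\begin{definition}[Crossed Condition]
A condition is \emph{crossed} if
\begin{itemize}
\item[(C1)] there are two recursive atoms each of which has a grouped variable that the other lacks, or
\item[(C2)] some recursive atom lacks a grouped variable that occurs in its block.
\end{itemize}
\end{definition}

\begin{definition}[Triad]
For recursive atoms $R$ and $S$, let $V_0$ be the set of grouped variables that occur in neither. Let $V_1$ be the set of local variables of $R$ not in $S$, and $V_2$ the set of local variables of $S$ not in $R$. The two atoms form a \emph{triad} if every two of $V_0,V_1,V_2$ are joined by a path whose inner variables are local and occur in neither $R$ nor $S$.
\end{definition}

\begin{example}
Let $X$ be the only grouped variable.
\begin{itemize}
\item The condition of Example~\ref{ex:intro} is crossed and has a triad.
\item The condition $\mathit{near}(X,Y_1),p(Y_1),\mathit{link}(Y_1,Y_2),q(Y_2)$, with $p$ and $q$ recursive, is crossed. It has no triad, since every path from $X$ to $Y_2$ passes through $Y_1$.
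\item The condition $p(X,Y_1),\mathit{link}(Y_1,Y_2),q(X,Y_2)$, with $p$ and $q$ recursive, is not crossed and has no triad. The same holds for the one-atom conditions of \cite{SP07}. \qed
\end{itemize}
\end{example}

\subsection{Small Counterexamples to Equalities}

A function $f$ on the subsets of a finite set is a multilinear polynomial in their indicator variables $y_i$. The coefficient of $\prod_{i\in Y}y_i$ is
\[ \widehat f(Y)=\sum_{W\subseteq Y}(-1)^{|Y\setminus W|}f(W). \]
For a family $\mathcal E$ of sets, let $h_{\mathcal E}(W)$ be $1$ if $W$ meets every member of $\mathcal E$, and $0$ otherwise.

\begin{lemma}\label{l:coef}
Let every member of $\mathcal E$ have at most $r$ elements, where $r\ge1$, and let $q=2^{1/r}-1$. Then the sum of $q^{|Y|}$ over all $Y$ with $\widehat{h_{\mathcal E}}(Y)\ne0$ is at most $1$.
\end{lemma}

\begin{proof}
Put $\|f\|=\sum_Y|\widehat f(Y)|q^{|Y|}$. This norm is multiplicative on products of functions of disjoint variables. The coefficients of $h_{\mathcal E}$ are integers, so it suffices to prove $\|h_{\mathcal E}\|\le1$. We use induction on $|\mathcal E|$. The empty family gives the constant $1$.

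Otherwise, take a member $\{e_1,\dots,e_j\}$ and distinguish cases by the first $e_i$ in $W$:
\[ h_{\mathcal E}=\sum_{i=1}^{j} y_{e_i}(1-y_{e_1})\cdots(1-y_{e_{i-1}})\,h_{\mathcal E_i}. \]
Here $\mathcal E_i$ arises by discarding the members that contain $e_i$ and deleting $e_1,\dots,e_{i-1}$ from the others. By induction, $\|h_{\mathcal E}\|\le\sum_{i=1}^j q(1+q)^{i-1}=(1+q)^j-1\le1$.
\end{proof}

\begin{lemma}\label{l:small}
Let $F$ be a linear combination of the constant $1$ and of $m$ monotone DNF formulas whose conjunctions have at most $r\ge1$ atoms. Every inclusion-minimal $J$ with $F(J)\ne0$ has at most $r\log(m+1)$ elements.
\end{lemma}

\begin{proof}
Let $f(W)=F(J\setminus W)$ for $W\subseteq J$. By minimality, $f$ is nonzero only at $\emptyset$, so $\widehat f(Y)\ne0$ for all $Y\subseteq J$.

A DNF formula is false at $J\setminus W$ iff $W$ meets each of its conjunctions that is contained in $J$. Thus $f$ is a linear combination of $m+1$ functions $h_{\mathcal E}$ as in Lemma~\ref{l:coef}. Each $Y\subseteq J$ has a nonzero coefficient in one of them. Therefore $2^{|J|/r}=\sum_{Y\subseteq J}q^{|Y|}\le m+1$.
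\end{proof}

\subsection{Equalities without Triads}

We now show that \eqref{eq:F} can be tested in polynomial time when there is no triad. We begin with \emph{pure} conditions, those in which no recursive atom has a grouped variable.

For a recursive atom $R$ of a pure condition, the \emph{region} $\reg(R)$ is the set of variables reachable from a grouped variable by a path that avoids $\var(R)$. It contains all grouped variables. For recursive atoms $R$ and $S$, the definition gives
\begin{equation}\label{eq:reg}
\reg(R)\subseteq\reg(S)\iff \reg(R)\cap\var(S)=\emptyset .
\end{equation}

\begin{lemma}\label{l:greatest}
Let $\varphi$ be a pure condition without triads that consists of one block and has a recursive atom. If no variable occurs in all recursive atoms, then one of the regions contains all the others.
\end{lemma}

\begin{proof}
Suppose not. Choose recursive atoms $R,S$ with distinct inclusion-maximal regions such that $C=\var(R)\cap\var(S)$ is as small as possible. By \eqref{eq:reg}, some path from a grouped variable to $\var(S)$ avoids $\var(R)$, and some path from a grouped variable to $\var(R)$ avoids $\var(S)$. Take both as short as possible. They are then two of the three paths of a triad.

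The third path does not exist. Hence $\var(R)\setminus C$ and $\var(S)\setminus C$ lie in different components $A_R$ and $A_S$ of the graph on the local variables outside $C$. As $\varphi$ is one block, $C$ is not empty. Fix $Y\in C$.

The variables of an atom are pairwise adjacent, so every atom is disjoint from $A_R$ or from $A_S$. Some recursive atom $Q$ lacks $Y$; say that it is disjoint from $A_S$. Except for its first variable, the path to $\var(S)$ lies in $A_S$. It therefore avoids $\var(Q)$, and it can be continued to $Y$. Thus $Y\in\reg(Q)$.

Let $Q'$ have a maximal region containing $\reg(Q)$. Since $Y\in\reg(Q')$, the atom $Q'$ lacks $Y$, and its region differs from those of $R$ and $S$. It is disjoint from $A_R$ or from $A_S$. So the variables that it shares with one of $R$ and $S$ all lie in $C\setminus\{Y\}$. This contradicts the choice of $C$.
\end{proof}

We shall need several databases at once. Fix a constant $k$, and let $D_1,\dots,D_k$ be databases disjoint from $U$. A \emph{combination} is a function $G=G_1+\dots+G_k$ on the subsets of $U$, where $G_\tau$ is a linear combination of the constant $1$ and of lineages over $D_\tau$. The next lemma eliminates an atom with the greatest region.

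\begin{lemma}\label{l:elim}
Let $\varphi$ be pure, and let $R^*$ be a recursive atom whose region contains all regions. Let $U^*$ be the set of instances of $R^*$ in $U$. One can compute in polynomial time a list of subsets of $U^*$ such that every nonzero combination is nonzero at some $J$ for which $J\cap U^*$ is on the list.
\end{lemma}

\begin{proof}
Let $\tau\le k$, let $\varphi'$ be a subconjunction of $\varphi$, let $\eta$ be a partial assignment, and let $A\subseteq U\setminus U^*$ have at most $k|\varphi|$ elements. These data define the \emph{basic set}
\[ B(\tau,\varphi',\eta,A)=\{f\in U^*\mid \varphi' \text{ has a match in } D_\tau\cup A\cup\{f\}\text{ extending }\eta\}. \]
There are polynomially many basic sets. The list consists of the complements in $U^*$ of the unions of at most $c$ basic sets. The constant $c$ depends only on $\varphi$ and $k$, and is determined below.

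Let $G$ be a nonzero combination, and let $J$ be inclusion-minimal with $G(J)\ne0$. Put $J_0=J\setminus U^*$ and $Z_0=J\cap U^*$. We will enlarge $Z_0$ to a set on the list.

\medskip\noindent\emph{Step 1: gates.}
For a region $K$, let $\partial K$ be the set of variables outside $K$ that are adjacent to a variable of $K$. If $K=\reg(R)$, then $\partial K\subseteq\var(R)$. The \emph{rear} of $K$ is the conjunction of the atoms that have no variable in $K$. By \eqref{eq:reg}, a recursive atom is in the rear of $K$ iff its region contains $K$. In particular, $R^*$ is in every rear.

An atom of $J_0$ is an instance of exactly one atom $R$ of $\varphi$. Its \emph{gate} is the pair $\gamma=(K,\eta)$, where $K=\reg(R)$ and $\eta$ is the assignment to $\partial K$ that the instance determines. Let $J_\gamma$ be the nonempty set of atoms of $J_0$ with gate $\gamma$. A match that uses an atom of $J_\gamma$ extends $\eta$. The gate is \emph{open} in a database $E$ if the rear of $K$ has a match in $E$ extending $\eta$, and \emph{closed} otherwise. We use two facts.
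\begin{itemize}
\item[(a)] If $\gamma$ is closed in $E$, then no match of $\varphi$ in $E$ uses an atom of $J_\gamma$.
\item[(b)] Let $\gamma$ be open in $E$. Let $h$ extend $\eta$ and send into $E$ those atoms of a subconjunction $\varphi'$ that have a variable in $K$. Then $\varphi'$ has a match in $E$ that agrees with $h$ on $K\cup\partial K$.
\end{itemize}
Fact (a) is immediate. For (b), keep $h$ on $K\cup\partial K$ and use a match of the rear elsewhere. Note that $K\cup\partial K$ contains the grouped variables, and contains $\partial K'$ for every region $K'\subseteq K$.

Each $J_\gamma$ has at most $k|\varphi|$ elements. Indeed, fix one match of the rear for each $\tau$ such that $\gamma$ is open in $D_\tau\cup J$. Delete from $J$ the atoms of $J_\gamma$ that these matches do not use. By (a) and (b), no lineage changes its value. By minimality, nothing was deleted.

\medskip\noindent\emph{Step 2: cancelling closed gates.}
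For a set $\Gamma'$ of gates, let $J^{\Gamma'}$ be $J_0$ without the atoms of these gates. We maintain a set $\Gamma$ of \emph{marked} gates, a set $\mathcal C$ of pairs $(\tau,\Gamma')$ with $\Gamma'\subseteq\Gamma$, called \emph{copies}, and a union $T$ of basic sets that is disjoint from $Z_0$. They satisfy
\begin{equation}\label{eq:inv}
\sum_{\Gamma'\subseteq\Gamma}(-1)^{|\Gamma'|}G(J^{\Gamma'\cup\Lambda}\cup Z)
=\sum_{(\tau,\Gamma')\in\mathcal C}(-1)^{|\Gamma'|}G_\tau(J^{\Gamma'\cup\Lambda}\cup Z)
\end{equation}
for all sets $\Lambda$ of unmarked gates and all $Z$ with $Z_0\subseteq Z\subseteq U^*\setminus T$. Initially $\Gamma$ and $T$ are empty, and the copies are $(1,\emptyset),\dots,(k,\emptyset)$.

The database of a copy $(\tau,\Gamma')$ is $E=D_\tau\cup J^{\Gamma'}\cup Z_0$. A gate is \emph{bad} for the copy if it is outside $\Gamma'$ and closed in $E$. We treat the distinct regions one at a time, in order of nonincreasing size. Throughout, no marked gate and no gate of an earlier region will be bad for any copy.

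While a gate $\gamma=(K,\eta)$ of the current region is bad for some copy, we mark it and update each copy $(\tau,\Gamma')$ as follows.
\begin{itemize}
\item If $\gamma$ is bad for the copy, delete the copy and add $B=B(\tau,\text{rear of }K,\eta,J_\gamma)$ to $T$.
\item Otherwise, keep the copy and add the new copy $(\tau,\Gamma'\cup\{\gamma\})$.
\end{itemize}

Consider a deleted copy, with database $E$. Since $\gamma$ is closed in $E$, the set $B$ is disjoint from $Z_0$. We claim that $\gamma$ is closed in $E\cup Z$ whenever $Z_0\subseteq Z\subseteq U^*\setminus B$. Suppose that $h$ is a match of the rear in $E\cup Z$ extending $\eta$.

If $h$ uses an atom of another gate $\gamma'$, then the region of $\gamma'$ properly contains $K$, so it was treated earlier. Also $\gamma'\notin\Gamma'$, so $\gamma'$ is open in $E$. As $R^*$ is in every rear, (b) applies to $\gamma'$ and shows that $\gamma$ is open in $E$, a contradiction. Otherwise, $h$ uses only atoms of $D_\tau\cup J_\gamma$ and at most one atom of $Z$. It must use one, since $\gamma$ is closed in $E$. That atom lies in $B$, again a contradiction. This proves the claim.

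Now subtract the old identity \eqref{eq:inv} for $\Lambda\cup\{\gamma\}$ from the one for $\Lambda$. A closed gate stays closed in smaller databases. By the claim and (a), the two terms of each deleted copy cancel. What remains is the new identity \eqref{eq:inv}.

Removing $J_\gamma$ does not affect whether any other gate of the current or an earlier region is open, since a match that opens such a gate cannot use $J_\gamma$. Thus the requirement on bad gates is preserved. It also follows that the descendants of a copy present at the start of the current region all have the same bad gates in this region.

If there were $n$ copies at that start, each marking therefore deletes all remaining descendants of one of them. So the region causes at most $n$ markings, there are never more than $n2^n$ copies, and at most $n^22^n$ basic sets are added to $T$. There are at most $|\varphi|$ regions. Hence the final $T$ is a union of at most $c-1$ basic sets, for a constant $c$ depending only on $\varphi$ and $k$.

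\medskip\noindent\emph{Step 3: choosing $Z$.}
At the end, no gate is bad for any copy. Let $H(Z)$ be the value of \eqref{eq:inv} for $\Lambda=\emptyset$. By the minimality of $J$, the left side gives $H(Z_0)=G(J)\ne0$.

Consider a copy $(\tau,\Gamma')$ with database $E$, and a tuple $a$ that $E$ does not select. By (b), a match for $a$ in $E\cup Z$ cannot use an atom of $J_0$. So $E\cup Z$ selects $a$ iff $Z$ meets $B(\tau,\varphi,a,\emptyset)$, and this basic set is disjoint from $Z_0$. Tuples selected by $E$ stay selected. For $Z_0\subseteq Z\subseteq U^*\setminus T$, the right side of \eqref{eq:inv} can therefore be written as
\[ H(Z)=\sum_{N:\ N\cap Z=\emptyset}c_N . \]
Here $N$ ranges over distinct sets disjoint from $Z_0$, each of which is empty or a basic set minus $T$.

Some $c_N$ is nonzero. Take an inclusion-minimal such $N$, and put $Z=U^*\setminus(T\cup N)$. Then $Z$ is on the list and $H(Z)=c_N\ne0$. By the left side of \eqref{eq:inv}, $G(J^{\Gamma'}\cup Z)\ne0$ for some $\Gamma'$.
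\end{proof}

A \emph{test set} for a family of functions is a set of arguments with the following property: a linear combination of the functions and of the constant $1$ that vanishes on the set vanishes everywhere.

\begin{lemma}\label{l:test}
Fix $k$ and a pure condition without triads. A test set for the lineages of all tuples over $D_1,\dots,D_k$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
By Gaussian elimination, a test set for $n$ functions can be reduced to at most $n+1$ members. Suppose that Boolean functions $f_1,\dots,f_n$ and $g_1,\dots,g_n$ are defined over two disjoint sets of atoms and have test sets $\mathcal T$ and $\mathcal T'$. Then $\{J\cup J'\mid J\in\mathcal T,\ J'\in\mathcal T'\}$ is a test set for the functions $f_i$, $g_i$ and $f_ig_i$, as one sees by varying $J$ first and then $J'$. It is therefore a test set for the functions $f_i\wedge g_i$ and $f_i\vee g_i$. Reducing after each step, we can combine polynomially many families over disjoint sets of atoms in this way.

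We use induction on the sum of the numbers of variables, atoms and recursive atoms of $\varphi$.
\begin{enumerate}
\item If there is no recursive atom, the lineages are constant and $\{\emptyset\}$ is a test set.
\item If there are several blocks, each lineage is the conjunction of the lineages of the blocks. These depend on disjoint sets of atoms.
\item If a variable $Y$ occurs in all recursive atoms, each lineage is the disjunction, over the values $d$ of the domain, of the lineages of $\varphi[Y/d]$. These also depend on disjoint sets of atoms.
\item Otherwise, Lemmas~\ref{l:greatest} and~\ref{l:elim} apply. For each $Z$ on the list, declare $R^*$ extensional and compute a test set over $D_1\cup Z,\dots,D_k\cup Z$, with undecided atoms $U\setminus U^*$. Add $Z$ to its members, and take the union over all $Z$.
\end{enumerate}
The smaller conditions are pure, and a triad in one of them would be a triad in $\varphi$. The recursion has constant depth and polynomial branching.
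\end{proof}

\begin{lemma}\label{l:notriad}
If $\varphi$ has no triad, the SCP for $\Sum{=}$ and $\Avg{=}$ is in \PT.
\end{lemma}

\begin{proof}
We test whether the function $F$ of \eqref{eq:F} is zero. First evaluate $F(\emptyset)$. Then consider each nonempty $W\subseteq U$ whose atoms have distinct predicates and give consistent values to the grouped variables. There are polynomially many such sets.

Obtain $\varphi_W$ by substituting these values and declaring extensional every predicate absent from $W$. This condition is pure and has no triad. Let $U_W$ be the set of instances of its recursive atoms in $U\setminus W$, and put
\[ F_W(J)=\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}F(W'\cup J)\qquad(J\subseteq U_W). \]
If a tuple disagrees with an atom of $W$ on a grouped variable, its lineage does not depend on that atom and cancels in $F_W$. Hence $F_W$ is a combination of lineages of $\varphi_W$ over the at most $2^{|\varphi|}$ databases $D\cup W'$. By Lemma~\ref{l:test}, we can decide whether $F_W$ is zero.

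If some $F_W$ is nonzero, so is $F$. Conversely, let $F$ be nonzero with $F(\emptyset)=0$. Then $\widehat F(Y)\ne0$ for some nonempty $Y$. One lineage depends on all atoms of $Y$, so they give consistent values to the grouped variables. Let $W\subseteq Y$ contain one atom for each predicate in $Y$. Then $Y\setminus W\subseteq U_W$ and $\widehat{F_W}(Y\setminus W)=\widehat F(Y)\ne0$.
\end{proof}

\subsection{The Other Polynomial Cases}

\begin{lemma}\label{l:easy}
The SCP is in \PT\ in the following cases:
\begin{itemize}
\item[(i)] for \Min\ and \Max, and for \Count\ with a comparison other than $\ne$;
\item[(ii)] for $\Count{\ne}$, and for \Sum\ and \Avg\ with $<,\le,>,\ge$, if $\varphi$ is not crossed;
\item[(iii)] for $\Sum{\ne}$ and $\Avg{\ne}$, if $\varphi$ is pure and not crossed.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The set of selected tuples grows with $J$. For \Min\ and \Max, we first check that it is nonempty at $J=\emptyset$. The aggregate value is then monotone or antimonotone in $J$. For comparisons other than $\ne$, it suffices to test $J=\emptyset$ and $J=U$. If the minimum or maximum equals $v$ at $J$, it still does when $J$ is reduced to the atoms used by one match for a tuple of weight $v$. For $\ne$, it therefore suffices to test the sets of size at most $|\varphi|$.

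(ii) Delete from the table the tuples that fail a block without recursive atoms. In each remaining block, every recursive atom contains all grouped variables of the block, since (C2) fails. Since (C1) fails, these blocks can be numbered $1,\dots,d$ so that their sets of grouped variables increase under inclusion.

Form a tree as follows. The nodes at depth $i\ge1$ are the restrictions of the tuples to the grouped variables of block $i$, and parents are given by further restriction. Each tuple is attached to its node at depth $d$. A node at depth $i$ is \emph{on} if block $i$ has a match extending it, and the root is always on. A tuple is selected iff all nodes on its branch are on.

Different nodes depend on disjoint sets of undecided atoms. The possible states of a node are its states at $J=\emptyset$ and $J=U$. Working up from the leaves, we compute for each subtree the least sum, the greatest sum, and the set of possible counts. A node that is off contributes $0$, and a node that is on adds the independent contributions below it. The values at the root decide the problem.

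(iii) Here the blocks with recursive atoms have no grouped variables. So the selected set is either empty or one fixed set, and it suffices to test $J=\emptyset$ and $J=U$.
\end{proof}

\subsection{Lower Bounds}

\begin{lemma}\label{l:gadget}
In each case below, one can build in polynomial time a domain, facts, table tuples and a pair $\langle S^+,S^-\rangle$ with the stated lineages. The $f_u$ are distinct undecided atoms.
\begin{itemize}
\item[(i)] If $\varphi$ is not pure: given a finite set, one tuple with lineage $f_u$ for each element $u$.
\item[(ii)] If $\varphi$ is crossed: given a bipartite graph, one tuple for each edge $uu'$. Either all lineages are $f_u\wedge f_{u'}$, or all are $f_u\vee f_{u'}$.
\item[(iii)] If $\varphi$ has a triad: given a bipartite graph and a list of vertex sets $A_j$, one tuple for each $j$. Its lineage is the disjunction of $f_u\wedge f_{u'}$ over the edges $uu'$ inside $A_j$.
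\end{itemize}
\end{lemma}

\begin{proof}
In each case we specify a family of assignments and one or two distinguished recursive atoms. Variables that are not mentioned receive the value $0$. The images of the distinguished atoms under these assignments are undecided. The images of the other atoms are true, and all remaining ground atoms are false.

For (i), distinguish a recursive atom with a grouped variable, and assign $u$ to that variable.

For (ii) under (C1), distinguish the two atoms. For each edge, assign its left end to a grouped variable that the first atom has and the second lacks. Assign its right end to one that the second has and the first lacks. The tuple of the edge then has lineage $f_u\wedge f_{u'}$.

Under (C2), distinguish the recursive atom, and let $X$ be the grouped variable that it lacks. For each edge $e$ and each end $u$ of $e$, assign $e$ to $X$ and $u$ to all local variables of the block. These local variables are connected, and one of them is adjacent to $X$. So every match with $X=e$ gives all of them the same end of $e$. The lineage is $f_u\vee f_{u'}$.

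For (iii), distinguish the atoms $R,S$ of the triad. Consider the triples $\theta=(j,u,u')$, where $uu'$ is an edge inside $A_j$ with left end $u$. For each triple, assign $j$ to the variables of $V_0$, $u$ to those of $V_1$, and $u'$ to those of $V_2$. Assign $\theta$ itself to the local variables that occur in neither $R$ nor $S$. The image $f_u$ of $R$ depends only on $u$, and the image $f_{u'}$ of $S$ depends only on $u'$. The tuple of $j$ has the value $j$ on $V_0$ and $0$ elsewhere.

Each triple gives a match for the tuple of $j$. Conversely, let a match for this tuple use $f_u$ and $f_{u'}$. The values of two adjacent variables come from a common triple, and the inner variables of each of the three paths carry a whole triple. Hence the values at the two ends of each path come from a common triple. The three paths show that $u\in A_j$, that $u'\in A_j$, and that $uu'$ is an edge.
\end{proof}

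We are free to choose the weights, and to fix the value of an atom $f_u$ by moving it to $S^+$ or $S^-$.

\begin{lemma}\label{l:hard}
The SCP is \coNP-hard and the AEP is \Sig-hard in the following cases:
\begin{itemize}
\item[(i)] for $\Sum{\ne}$ and $\Avg{\ne}$, if $\varphi$ is not pure;
\item[(ii)] for $\Count{\ne}$, and for \Sum\ and \Avg\ with any comparison other than $=$, if $\varphi$ is crossed.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\psi(x,y)$ be a 3-CNF formula with $k\ge2$ clauses. Deciding whether $\psi(x,\cdot)$ is unsatisfiable for some $x$ is \Sig-hard \cite{St76}, and it is \coNP-hard when $x$ is empty. By Lemma~\ref{l:prog}, it suffices to build $\ell$ and suitable pairs such that the pair of $x$ is a solution iff $\psi(x,\cdot)$ is unsatisfiable.

Let $(V,E)$ be the graph whose vertices are the occurrences of literals in $\psi$. Two occurrences are joined if they lie in different clauses and are not complementary. An edge is \emph{blocked} if $x$ falsifies one of its ends, which depends on at most two variables. Then $\psi(x,\cdot)$ is satisfiable iff the unblocked edges contain a $k$-clique. This holds iff
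\begin{equation}\label{eq:sys}
\sum_{u\in V}z_u=|V|-k,\qquad \sum_{e\in E}z_e=\binom k2,\qquad z_uz_e=0\quad(u\in e)
\end{equation}
has a $0/1$ solution with $z_e=0$ for all blocked edges. Indeed, the chosen edges must lie among the $k$ vertices with $z_u=0$. Replacing $z_uz_e=0$ by $z_u+z_e+z_{ue}=1$, with a new variable $z_{ue}$, gives a linear system $Az=b$. In each construction below, the pair of $x$ fixes the variables of the blocked edges to $0$, and $L$ is a sufficiently large integer of polynomial magnitude.

(i) The affine function $\sum_iL^i(Az-b)_i$ is zero exactly at the solutions. By Lemma~\ref{l:gadget}(i), it is the sum of the selected weights, with the constant term carried by a tuple that is always selected. We compare with $0$. The multiset is never empty, so its average has the sign of its sum.

(ii) Use Lemma~\ref{l:gadget}(ii). Let $z_u=1$ mean that $f_u$ is true in the conjunctive case, and that it is false in the disjunctive case. The lineage of an edge $uu'$ is then $z_uz_{u'}$ or $1-z_uz_{u'}$, respectively.

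For $\Count{\ne}$, take the incidence graph of $(V,E)$. Attach $L$ pendant vertices to each $u\in V$ and $L^2$ to each $e\in E$, and fix them to $1$. The number of edges with both ends equal to $1$ is
\[ \sum_{u\in e}z_uz_e+L\sum_uz_u+L^2\sum_ez_e . \]
It equals $L(|V|-k)+L^2\binom k2$ iff \eqref{eq:sys} holds. The bound $v$ is this number in the conjunctive case, and the size of the table minus this number in the disjunctive case.

For \Sum\ and \Avg, take a second copy $z'$ of the variables and put
\[ Q(z,z')=(Az-b)\cdot(Az'-b)+L\sum_i(z_i+z_i'-2z_iz_i'). \]
Then $Q=0$ if $z=z'$ and $Az=b$, and $Q\ge1$ otherwise. Use the complete bipartite graph on $z$ and $z'$, with one more vertex on each side fixed to $1$. Give its edges the coefficients of $Q$ as weights, negated in the disjunctive case. Add a separate edge that is always selected and whose weight corrects the constant term. The sum is now $Q$, and the multiset is never empty.

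Comparing with $0$ settles $>$ and $\ne$. For $\ge$, use $2Q-1$ in place of $Q$. For $<$ and $\le$, negate the weights.
\end{proof}

\begin{lemma}\label{l:triad}
Let $\varphi$ have a triad. A 3-CNF formula with $t$ clauses can be transformed in time $2^{O(\sqrt t)}$ into a $\Sum{=}$ atom, or an $\Avg{=}$ atom, and a pair that is a solution iff the formula is unsatisfiable.
\end{lemma}

\begin{proof}
Divide the clauses into $k=\lceil\sqrt t\,\rceil$ groups of at most $k$ clauses. We build a bipartite graph. On each side there is one \emph{class} of vertices for each group. It consists of the at most $8^k$ assignments to the variables of the group that satisfy its clauses. Join a left and a right vertex if they disagree on a variable.

The formula is satisfiable iff some independent set meets all $2k$ classes. A satisfying assignment clearly gives such a set. Conversely, choose one vertex of the set from each class. The left and right choices for a group coincide, so all choices agree with each other.

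For each class, add a \emph{hub} on the opposite side, joined exactly to the members of the class. Fix the atoms of the hubs to true. For each set $B$ of hubs, let $A_B$ consist of $B$ and all the classes. Apply Lemma~\ref{l:gadget}(iii), and give the tuple of $B$ the weight $(-1)^{|B|}$.

Let $J$ be the set of class vertices whose atoms are true. If $J$ is not independent, all tuples are selected and the sum is $0$. Otherwise, let $B_0$ be the set of hubs of the classes that $J$ misses. The unselected tuples are those with $B\subseteq B_0$. So the sum is $-\sum_{B\subseteq B_0}(-1)^{|B|}$, which is nonzero iff $B_0=\emptyset$. Thus the sum is always $0$ iff the formula is unsatisfiable.

For \Avg, add a separate edge with both atoms fixed to true, and a tuple of weight $0$ whose vertex set is this edge.
\end{proof}

\subsection{The Trichotomy}

We use ETH in the equivalent form that satisfiability of 3-CNF formulas with $t$ clauses cannot be decided in time $2^{o(t)}$ \cite{IPZ01}.

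\begin{theorem}\label{th:main}
For every fixed self-join-free aggregate schema, the complexity of the SCP is as follows. Negation signs in the condition are disregarded.
\begin{center}
\upshape
\begin{tabular}{lll}
\hline
Function and comparison & In \PT\ if the condition & Otherwise\\
\hline
\Min, \Max; \Count\ except $\ne$ & is arbitrary & \\
$\Count{\ne}$; \Sum, \Avg\ with $<,\le,>,\ge$ & is not crossed & \coNP-complete\\
$\Sum{\ne}$, $\Avg{\ne}$ & is pure and not crossed & \coNP-complete\\
$\Sum{=}$, $\Avg{=}$ & has no triad & intermediate\\
\hline
\end{tabular}
\end{center}
In the intermediate case, the SCP is solvable in time $s^{O(\log s)}$. Under ETH, it is not solvable in time $s^{o(\log s)}$, even with weights in $\{-1,0,1\}$.
\end{theorem}

\begin{proof}
The polynomial cases are Lemmas~\ref{l:notriad} and~\ref{l:easy}, and the \coNP-hard cases are Lemma~\ref{l:hard}. In the intermediate case, Lemma~\ref{l:small} shows that it suffices to evaluate \eqref{eq:F} on the sets of size at most $|\varphi|\log(s+1)$. By Lemma~\ref{l:triad}, an algorithm with running time $s^{o(\log s)}$ would decide satisfiability in time $2^{o(t)}$.
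\end{proof}

\begin{theorem}\label{th:aep}
For programs over a fixed self-join-free schema, the AEP is \NP-complete in the polynomial cases of Theorem~\ref{th:main}, and \Sig-complete in the \coNP-complete cases.

In the intermediate case, it is \NP-hard, belongs to \Sig, and is solvable in nondeterministic time $s^{O(\log s)}$. It is neither in \NP\ nor \Sig-hard under polynomial many-one reductions, unless unsatisfiable 3-CNF formulas with $t$ clauses can be recognized in nondeterministic time $2^{O(\sqrt t)}$.
\end{theorem}

\begin{proof}
The upper bounds follow by guessing $M$ and iterating $K_M^P$. Hardness for \NP\ holds without aggregates, and hardness for \Sig\ is Lemma~\ref{l:hard}.

Consider the intermediate case. Lemmas~\ref{l:triad} and~\ref{l:prog} reduce unsatisfiability to the AEP in time $2^{O(\sqrt t)}$. Membership in \NP\ would thus give a nondeterministic algorithm with that running time. Hardness for \Sig\ would give a polynomial reduction from unsatisfiability, and hence nondeterministic time $2^{O(\log^2t)}$.
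\end{proof}

\section{Related Work and Discussion}

We compare the classification with earlier results on aggregates and on database queries. We then relate equalities to the monotone duality problem.

\subsection{Complexity Results for Recursive Aggregates}

For the condition $p(X)$, Theorem~\ref{th:main} gives the tractable cases found by Son and Pontelli \cite{SP07} and their two exceptions. The survey of Alviano, Faber and Gebser \cite{AFG23} and the analysis of Vanbesien, Bruynooghe and Denecker \cite{VBD22} also attach each weight to one atom or literal. At the other extreme, the AEP is \Sig-complete when a body may contain an arbitrary polynomial-time property \cite{AF13}.

Alviano and Faber \cite{AF13} point out that convexity marks the exact boundary of the first level of the polynomial hierarchy for the semantics of \cite{FPL11}, whereas the boundary for the fixpoint semantics is less regular. Theorem~\ref{th:aep} locates that boundary for self-join-free schemas. Under its assumption, some aggregates leave the first level without reaching the second.

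\subsection{Approximation Semantics}

The approximating aggregates of Pelov, Denecker and Bruynooghe \cite{PDB07} are applied after the condition has been evaluated in three-valued logic, one tuple at a time. For one-atom conditions, their ultimate approximating aggregates yield the fixpoint semantics \cite{SP07}. For conjunctions the two approaches differ. In Example~\ref{ex:intro}, all four tuples are undefined when $p(1)$ and $q(1)$ are, so the approximation cannot derive $\mathit{ok}$. Our lower bounds concern the fixpoint semantics, which takes the dependencies between tuples into account.

\subsection{Conjunctive Queries and Identity Testing}

A pair is a solution iff the aggregate has probability $1$ when the undecided atoms are true independently with probability $1/2$. R\'e and Suciu \cite{RS09} classify aggregate queries over probabilistic databases according to whether such probabilities can be computed or approximated. The distinction between crossed and other conditions is of the same kind as theirs, and its proofs use familiar methods. In particular, system \eqref{eq:sys} comes from the standard reduction of cliques to bicliques \cite{Jo87}. Dividing clauses into groups, as in Lemma~\ref{l:triad}, is also standard (cf.\ \cite{MV88}).

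The name and the shape of triads are borrowed from Freire et al.\ \cite{FGIM15}, who use three pairwise connected atoms to characterize the \NP-hard resilience problems. Here the grouped variables take the place of one atom, and a triad marks the step from polynomial to quasi-polynomial time. Combining test sets with repeated Gaussian elimination follows Raz and Shpilka \cite{RSh05}. Lemma~\ref{l:small} is analogous to the results on monomials of small support in polynomial identity testing \cite{ASS13}. The case distinction in Lemma~\ref{l:coef} is the one familiar from proofs of the switching lemma \cite{Ha86}.

\subsection{Ground Equalities and Monotone Duality}

After grounding, a $\Sum{=}$ atom has the form
\begin{equation}\label{eq:ground}
w_1\delta_1+\dots+w_m\delta_m=v,
\end{equation}
where $\delta_a$ is the DNF formula that selects the $a$-th tuple, read as a $0/1$ function. This form also covers repeated predicates and aggregates with several elements. A formula is \emph{unate} if no atom occurs in it with both signs. An atom may have different signs in different formulas. The following theorem is proved in Appendix~A.

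\begin{theorem}\label{th:unate}
For atoms \eqref{eq:ground} in which every $\delta_a$ is unate, the SCP is solvable in deterministic time $s^{O(\log^2s)}$. If, in addition, all conjunctions have at most $r\ge1$ literals, it is solvable in time $s^{O(r\log s)}$.
\end{theorem}

Unateness cannot simply be dropped, since $\delta_1=1$ expresses validity of a DNF formula. For fixed $r\ge2$, the second exponent has the optimal order under ETH, by Lemma~\ref{l:triad}.

Two monotone DNF formulas $f$ and $g$ are dual iff $f(x)+g(\neg x)=1$ for all $x$. This is an instance of \eqref{eq:ground} with $m=2$. Fredman and Khachiyan \cite{FK96} showed that duality can be tested in quasi-polynomial time, and Theorem~\ref{th:unate} extends that conclusion to any number of unate formulas with arbitrary integer coefficients. For duality itself, Kobayashi, Kurita and Wasa \cite{KKW26} recently excluded polynomial time under ETH, and Elbassioni, Gajjala and Ray \cite{EGR26} achieved time $s^{O(\sqrt{\log s/\log\log s})}$. Under ETH, general linear identities therefore require a larger exponent than duality does.

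\section{Conclusions and Future Work}

We classified solution checking and answer set existence under the fixpoint semantics for all standard aggregates over a table with a fixed self-join-free condition. Conjunctions can make inequalities on \Sum\ and \Avg\ as hard as arbitrary polynomial-time aggregates. Equalities remain quasi-polynomial, and under ETH they are polynomial exactly when the condition has no triad.

Three questions remain open. The first is the classification of conditions with repeated predicates. The second concerns aggregates without a table, where the weight is one of the grouped variables. Our upper bounds apply to them, since a full table can be built, but our reductions use the freedom to choose the table. The third is whether the exponent $\log^2s$ in Theorem~\ref{th:unate} can be lowered to $\log s$.

\section*{Appendix A --- Proof of Theorem~\ref{th:unate}}

Substitute the values of the decided atoms, and number the remaining atoms $1,\dots,n$. Let $\delta_0$ be the empty disjunction, and put $C_a=1-\delta_a$. We must decide whether a linear combination $F$ of $C_0,\dots,C_m$ vanishes on $\{0,1\}^n$. Let $r\ge1$ bound the number of literals in a conjunction.

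\medskip\noindent\emph{The algorithm.}
For each $a$, choose a set $L_a$ that has exactly one literal for each atom and contains all literals of $\delta_a$. Let $\overline{L_a}$ be the set of the opposite literals. Let $\mathcal L$ be the list of all conjunctions of all $\delta_a$, viewed as sets of literals, followed by $\overline{L_0},\dots,\overline{L_m}$. Let $\nu\ge1$ be the least integer with $|\mathcal L|\le2^\nu$, and put $\rho=\min(r,5\nu)$.

For a partial assignment $\alpha$, let $t_\alpha(L)$ and $f_\alpha(L)$ be the numbers of literals of $L$ that $\alpha$ makes true and false. As in the potential method of Erd\H{o}s and Selfridge \cite{ES73}, put
\[ \Phi(\alpha)=\sum_{L\in\mathcal L}(4/3)^{t_\alpha(L)}(2/3)^{f_\alpha(L)} . \]
The average of $\Phi$ over the two extensions of $\alpha$ to a new atom $i$ is $\Phi(\alpha)$. Let $g(\alpha,i)$ be the least value for $i$ that does not increase $\Phi$.

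Each set $X$ of atoms defines an assignment $z^X$ as follows. Start with the empty $\alpha$ and scan $i=1,\dots,n$. If $i\in X$, give $i$ the value $g(\alpha,i)$ and record this value in $\alpha$. If $i\notin X$, give $i$ the opposite value and leave $\alpha$ unchanged. The final $\alpha$ is the restriction of $z^X$ to $X$, and $\Phi(\alpha)\le2^\nu$. Taking logarithms gives
\begin{equation}\label{eq:bal}
t_\alpha(L)\le\tfrac32f_\alpha(L)+3\nu\qquad(L\in\mathcal L).
\end{equation}

The algorithm evaluates $F(z^X)$ for all $X$ with $|X|<400\rho\nu$. Since $\nu=O(\log s)$, it meets both time bounds. We show that it finds a nonzero value whenever $F$ is nonzero.

\medskip\noindent\emph{Choosing $X$.}
Build $X$ during the scan, so that the values chosen so far always extend to a point where $F\ne0$. Put $i$ into $X$ only if leaving it out would destroy this property. Let $z=z^X$, and let $z\oplus W$ be $z$ with the atoms of $W$ flipped. Then $F(z)\ne0$. For nonempty $W\subseteq X$ we have $F(z\oplus W)=0$, by the decision made at the first atom of $W$.

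From now on, regard $F$ and each $C_a$ as functions of $W\subseteq X$, evaluated at $z\oplus W$. Then $\widehat F(Y)\ne0$ for all $Y\subseteq X$. Suppose that $|X|\ge400\rho\nu$. We obtain a contradiction by finding $Y$ with $\widehat{C_a}(Y)=0$ for all $a$. Put each atom of $X$ into $Y$ independently with probability $p=1/(8\rho)$.

\medskip\noindent\emph{Removing remote conjunctions.}
Call a conjunction $T$ \emph{remote} if $f_\alpha(T)\ge\nu$. Let $C_a'$ be defined like $C_a$, but without the remote conjunctions. The probability that $Y$ contains all atoms at which $\alpha$ falsifies some remote conjunction is at most $2^\nu p^\nu\le1/4$. Outside this event, every remote conjunction is false at $z\oplus W$ for all $W\subseteq Y$. In that case $\widehat{C_a}(Y)=\widehat{C'_a}(Y)$ for all $a$. By \eqref{eq:bal}, a conjunction $T$ that is not remote has $t_\alpha(T)\le\rho$.

\medskip\noindent\emph{One formula.}
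Fix $a$. Let $R$ be the set of atoms of $X$ whose literal in $L_a$ is true in $z$, and let $S=X\setminus R$. Applying \eqref{eq:bal} to $\overline{L_a}$ gives $|S|\le\frac32|R|+3\nu$. Thus $|R|\ge\frac25(|X|-3\nu)$, and
\begin{equation}\label{eq:gap}
|S|-\tfrac74|R|=|X|-\tfrac{11}4|R|\le 3.3\,\nu-0.1\,|X|\le-32\rho\nu .
\end{equation}

Fix $W\cap S$. All literals of $\delta_a$ on atoms of $R$ are true in $z$. So, as a function of $W\cap R$, the function $C_a'$ has the form $h_{\mathcal E}$. The family $\mathcal E$ has one member for each conjunction that is not remote and whose literals outside $R$ are true. That member is the set of its atoms in $R$, and has at most $\rho$ elements.

Let $\chi$ be the indicator of the event $\widehat{C_a'}(Y)\ne0$. If $\chi=1$, then for one of the $2^{|Y\cap S|}$ choices of $W\cap S$ inside $Y$, the corresponding $h_{\mathcal E}$ has a nonzero coefficient at $Y\cap R$. Moreover,
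\[ \frac{4p}{1-p}\le\frac4{7\rho}<\frac{\ln2}{\rho}\le2^{1/\rho}-1 . \]
A given value $V$ of $Y\cap R$ has probability $(1-p)^{|R|}(p/(1-p))^{|V|}$. Lemma~\ref{l:coef} therefore gives
\[ \mathbb E\bigl[\chi\,4^{|Y\cap R|}\bigr]\le \mathbb E\bigl[2^{|Y\cap S|}\bigr](1-p)^{|R|}=(1+p)^{|S|}(1-p)^{|R|}. \]
Also $\mathbb E[4^{-|Y\cap R|}]=(1-3p/4)^{|R|}$. By the Cauchy--Schwarz inequality and \eqref{eq:gap},
\[ \Pr[\chi=1]^2\le \mathbb E\bigl[\chi\,4^{|Y\cap R|}\bigr]\,\mathbb E\bigl[4^{-|Y\cap R|}\bigr]\le e^{p(|S|-7|R|/4)}\le e^{-4\nu}. \]

\medskip\noindent\emph{All formulas.}
There are at most $2^\nu$ indices $a$. The total probability of the excluded events is thus at most $1/4+2^\nu e^{-2\nu}<1$. Hence some $Y\subseteq X$ has $\widehat{C_a}(Y)=0$ for all $a$, and so $\widehat F(Y)=0$. This contradiction shows that $|X|<400\rho\nu$, so the algorithm evaluates $F$ at $z$. \qed

\end{document}
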